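# A Short Proof of the Generalization Guarantees for Comparison-Based Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the generalization bound of Perrot and von Luxburg for TripletBoost, a method that learns a classifier from triplet comparisons. The bound uses a log-sum-exp measure of confidence that depends on the total weight of the classifier, and the known proof discretizes both the classifier and this weight. We show that one algebraic identity removes the log-sum-exp and the total weight from the problem. Both parts of the theorem then follow in about a page, with Hoeffding's inequality as the only outside result. The proof has two further advantages: (i) its explicit bound is smaller than the original one, and (ii) it accounts for the fact that the weak classifiers are built from the training examples. We also give a short derivation of the $\Omega(n\sqrt n)$ lower bound on the number of triplets.

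## 1 Introduction

In comparison-based learning, objects are known only through statements saying which of two objects is closer to a third. Perrot and von Luxburg [2019] showed how to learn a multi-class classifier from a passively collected set of such triplets. Their algorithm, TripletBoost, runs AdaBoost.MO [Schapire and Singer, 1999] on weak classifiers defined by pairs of reference points. Their main guarantee (their Theorem 3) bounds the true risk by the fraction of training examples classified with low confidence, plus a complexity term. It also bounds that fraction by quantities computed during boosting.

Their proof follows Schapire and Freund [2012, Exercises 10.3 and 10.4], whose approach goes back to the analysis of output codes by Allwein et al. [2000]. We know of no shorter proof of this statement. Its difficulty comes from the confidence, which is a difference of two log-sum-exp expressions whose scale $\eta$ is chosen by the algorithm. The proof replaces the classifier by a short random vote and tracks the confidence through this replacement. This takes:

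- a grid of values of $\eta$, and a union bound over that grid;
- an estimate for rounding $\eta$ to the grid, which Perrot and von Luxburg quote without proof;
- a perturbation bound for log-sum-exp;
- two more computations, which link the confidence to the errors and to the exponential loss.

Other work on margins relies on Rademacher complexity [Koltchinskii and Panchenko, 2002], and has recently produced tight bounds for binary classification [Larsen and Schalburg, 2025; Høgsgaard, 2026]. These results concern the ordinary voting margin and a base class chosen before the sample, so they do not directly give the theorem.

In this paper we replace all the steps listed above by one identity. It shows that a confident prediction has a large ordinary margin, whatever the value of $\eta$. The confidence of the random vote is therefore never needed. The same identity gives the second part of the theorem.

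The remaining ideas are classical, and we carry them out in full. Sampling a short vote is Maurey's method [Pisier, 1981], which Schapire et al. [1998] applied to binary and multi-class margins. Conditioning on the examples that define a classifier comes from sample compression [Littlestone and Warmuth, 1986]; see Germain et al. [2015] for its use with majority votes.

## 2 The TripletBoost Algorithm

Let $S=\{(x_i,y_i)\}_{i=1}^n$, with $n\ge2$, be drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. Here $(\mathcal X,d)$ is a metric space and there are $K=|\mathcal Y|\ge2$ labels.

For each index $i$ and each pair $\{j,k\}$, the comparison of $d(x_i,x_j)$ with $d(x_i,x_k)$ is revealed with probability $p$, and its outcome is reversed with some fixed probability. These coin flips are independent of each other and of $S$. The revealed triplets form the set $T$, and a test example receives its triplets in the same way.

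We write $\mathbb P_S,\mathbb E_S$ for averages over the $n$ training examples. We write $\mathbb P_{\mathcal D},\mathbb E_{\mathcal D}$ for averages over a test example and its triplets, with the training data held fixed.

### 2.1 Weak Triplet Classifiers

A triplet classifier $h$ is described by a pair of reference indices $\{j,k\}$ and two sets of labels $o_j,o_k$. It outputs the set attached to the reference point reported to be closer to $x$, and abstains if that comparison was not revealed. We put $h(x,\ell)=0$ if it abstains. Otherwise $h(x,\ell)=1$ if the output contains $\ell$, and $h(x,\ell)=-1$ if not. The set $\mathcal H$ of descriptions has size $\binom n2 4^K\ge16$.

### 2.2 TripletBoost

Let $s_{i\ell}=1$ if $\ell=y_i$ and $s_{i\ell}=-1$ otherwise. The algorithm starts from the weights $w_{1,i,\ell}=1/(nK)$ and runs for $C$ rounds.

**Choosing a classifier.** Round $c$ draws a reference pair using the labels and the current weights. On each side of the pair, the classifier $h_c$ outputs the labels $\ell$ with $\sum_i s_{i\ell}w_{c,i,\ell}>0$, where $i$ ranges over the examples reported on that side. Let $W_{c,\pm}$ be the total weight of the pairs $(i,\ell)$ with $s_{i\ell}h_c(x_i,\ell)=\pm1$. The difference $W_{c,+}-W_{c,-}$ is the total of the absolute values of the preceding sums, so it is non-negative.

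**Updating the weights.** The algorithm sets
$$
\alpha_c=\frac12\log\frac{W_{c,+}+1/n}{W_{c,-}+1/n}\ge0,\qquad
w_{c+1,i,\ell}=\frac{w_{c,i,\ell}}{Z_c}\,e^{-\alpha_c s_{i\ell}h_c(x_i,\ell)},
\tag{1}
$$
where $Z_c$ makes the new weights sum to one.

**Predicting a label.** Let
$$
F(x,\ell)=\sum_{c=1}^C\alpha_ch_c(x,\ell),\qquad \eta=\sum_{c=1}^C\alpha_c .
$$
The prediction $H(x)$ is a label that receives the largest total weight, with ties broken in any way. The weight received by $\ell$ is $F(x,\ell)/2$ plus a term independent of $\ell$. Hence $H(x)$ maximizes $F(x,\cdot)$.

**Measuring confidence.** Define
$$
L(x,y)=e^{-F(x,y)}+\sum_{\ell\ne y}e^{F(x,\ell)},\qquad
\theta_H(x,y)=\frac1{2\eta}\min_{\ell\ne y}\log\frac{L(x,\ell)}{L(x,y)} .
\tag{2}
$$
This is the confidence of Perrot and von Luxburg, who write it as $\frac12\big(\nu(x,y)-\max_{\ell\neq y}\nu(x,\ell)\big)$ with $\nu=-\frac1\eta\log(L/K)$. If $\eta=0$ we put $\theta_H=0$. Both bounds of Theorem 1 are then trivial, so we assume $\eta>0$.

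## 3 Theoretical Analysis

We first state the two consequences of the identity (Lemma 1) and the generalization guarantees that follow from them (Theorem 1). We then turn to the number of triplets needed to avoid abstention (Theorem 2).

### 3.1 Boosting Guarantees

Every example has either a large ordinary margin or a large exponential loss, according to its confidence.

**Lemma 1 (Confidence, margin and loss).** *Let $\theta\ge0$.*

1. *If $\theta_H(x,y)>\theta$, then $F(x,y)-F(x,\ell)>2\eta\theta$ for every $\ell\ne y$.*
2. *If $\theta_H(x,y)\le\theta$, then $L(x,y)\ge2e^{-\eta\theta}$.*

*Proof.* See Appendix B. ∎

The original proof obtains the second claim, and the case $\theta=0$ of the first, by separate computations. The first claim for $\theta>0$ is what makes the grid and the perturbation bounds unnecessary.

**Theorem 1 (Generalization guarantees).** *Let $\delta\in(0,1)$ and $\theta>\sqrt{\log|\mathcal H|/(16K^2n)}$, and put $u=\log|\mathcal H|/(n\theta^2)$. With probability at least $1-\delta$ over $S$ and $T$,*
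$$
\mathbb P_{\mathcal D}[H(x)\ne y]\le\mathbb P_S[\theta_H(x,y)\le\theta]+\sqrt u+\sqrt{\frac{\log(1/\delta)}{2n}+8u\log\frac{16K^2}{u}} .
\tag{3}
$$
*Moreover, on every run of the algorithm,*
$$
\mathbb P_S[\theta_H(x,y)\le\theta]\le\frac K2\prod_{c=1}^CZ_c\left(\frac{W_{c,+}+1/n}{W_{c,-}+1/n}\right)^{\theta/2}.
\tag{4}
$$
*The same bounds hold if $\mathcal H$ is any finite family of at least two functions $\mathcal X\times\mathcal Y\to\{-1,0,1\}$, fixed before the sample is drawn and boosted as in (1).*

*Proof.* See Appendix C. ∎

The original proof ends with inequality (3), but with two additional positive terms under the last square root. It also treats $\mathcal H$ as fixed in advance, although the reference points belong to $S$. Theorem 1 covers both readings. Appendix A compares the statements in detail.

### 3.2 Lower Bound on the Number of Triplets

The other principal result of Perrot and von Luxburg (their Theorems 4 and 5 and their Example 1) is independent of the above. Say that a weighted combination abstains if all its components of non-zero weight abstain.

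**Theorem 2 (Probability of abstaining).** *Consider an algorithm that combines $C$ triplet classifiers and gives weight zero to those that abstain on all of $S$. Suppose that it chooses each reference pair using no triplets except those of previously chosen pairs. Then, over the training and test data, the combination abstains with probability at least*
$$
(1-q)^C,\qquad\text{where } q=p\big(1-(1-p)^n\big).
$$
*Equality holds if the pairs are distinct and every classifier that does not abstain on all of $S$ has non-zero weight.*

*Proof.* See Appendix D. ∎

The condition on the choice of pairs holds for TripletBoost and for any list fixed in advance. It replaces the independence between classifiers that the original proof assumes. The argument for Theorem 2 is essentially theirs. Our simplification concerns the limits below, which they obtain through a long series expansion.

**Example 1.** *Let $p=2n^{k-3}$ and $C\sim n^\beta/2$, with $0\le k<3$ and $0\le\beta\le2$ fixed. Put $k_*=\max\{3-\beta,(5-\beta)/2\}$. As $n\to\infty$, the bound $(1-q)^C$ tends to $1$ if $k<k_*$ and to $0$ if $k>k_*$. At $k=k_*$ its limit is $e^{-1}$ for $\beta<1$, $\exp(e^{-2}-1)$ for $\beta=1$, and $e^{-2}$ for $\beta>1$.*

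*Proof.* See Appendix E. ∎

The expected number of triplets is asymptotic to $n^k$. Using all $\binom n2$ pairs gives $k_*=3/2$, so $\Omega(n\sqrt n)$ triplets are necessary.

## 4 Conclusion

The earlier proof of the guarantees for TripletBoost inherits its structure from the theory of general output codes, where rescaling the classifier can change its predictions. In the one-against-all code used here, two codewords differ in only two positions. This gives an exact relation between the losses of two labels, and with it the scale $\eta$ drops out of the analysis. What remains is two applications of Hoeffding's inequality and one of Markov's.

## A Discussion on Theorem 1

The proofs do not use the remarks in this appendix.

**The original bound.** The final bound in the proof of Perrot and von Luxburg is (3) with
$$
\frac{\log(1+8\theta^{-2}\log K)}{2n}+\frac{\log|\mathcal H|}{2n}
$$
added under the last square root. Thus (3) implies it for every admissible $\theta$.

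Their statement abbreviates the complexity term to $\mathcal O\big(\sqrt{\log(1/\delta)/n+u\log(K^2/u)}\big)$. For $u\le1$ this follows from (3), because $K^2/u\ge4$. For $1<u\le K^2/2$ it is trivial, because $u\log(K^2/u)\ge\log2$. For larger $u$ the abbreviated logarithm falls to zero and becomes negative, so it has to be read with the factor $16$ that appears in their proof.

**A prescribed number of triplets.** Inequality (3) also holds when exactly $m$ of the $M=n\binom n2$ training comparisons are revealed, uniformly at random, and test comparisons are revealed at rate $p=m/M$. This is our model conditioned on an event of probability at least $1/(M+1)$, since $m$ is a mode of the binomial distribution. It therefore suffices to replace $\delta$ by $\delta/(M+1)$ in Appendix C. As $M+1\le|\mathcal H|^2$, this adds at most $u$ to the right side of (9), and $3u\le 8u\log16$.

**The training error.** By Lemma 1, a misclassified example has $\theta_H\le0$. The proof of (4) is valid at $\theta=0$, so it also gives the training error bound $\frac K2\prod_cZ_c$ of their Theorem 2.

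## B Proof of Lemma 1

Fix $x$ and omit it from the notation. For $\ell\ne y$, put
$$
\Delta=F(y)-F(\ell),\qquad A=e^{-F(y)}+e^{F(\ell)},\qquad R=\sum_{r\notin\{y,\ell\}}e^{F(r)} .
$$
The identity is
$$
L(y)=A+R,\qquad L(\ell)=e^{\Delta}A+R .
\tag{5}
$$

**First claim.** By (5), the ratio $L(\ell)/L(y)$ is a weighted average of $e^\Delta$ and $1$. If $\theta_H>\theta$, this ratio exceeds $e^{2\eta\theta}\ge1$. Hence $\Delta>2\eta\theta$.

**Second claim.** The arithmetic–geometric mean inequality gives $A^2\ge4e^{-\Delta}$, so $L(y)L(\ell)\ge e^\Delta A^2\ge4$. If $\theta_H\le\theta$, some $\ell\ne y$ has $L(\ell)\le e^{2\eta\theta}L(y)$. Hence $L(y)^2\ge4e^{-2\eta\theta}$. ∎

## C Proof of Theorem 1

We use the inequality of Hoeffding [1963]. If $X$ is the average of $r$ independent variables with values in an interval of length $b$, and $t\ge0$, then each of the events $X\ge\mathbb EX+t$ and $X\le\mathbb EX-t$ has probability at most $e^{-2rt^2/b^2}$.

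**Bound on the true risk.** The hypothesis on $\theta$ says that $u<16K^2$, so the right side of (3) is well defined. It is at least $1$ if $u\ge1$. It is also at least $1$ if $\theta\ge1$, because Lemma 1 and $|F|\le\eta$ give $\theta_H\le1$. So assume $u<1$ and $\theta<1$, and set
$$
N=\left\lceil\frac4{\theta^2}\log\frac{K^2}u\right\rceil,\qquad
\rho=e^{-N\theta^2/8}\le\frac{\sqrt u}K,\qquad
\varepsilon=\sqrt{\frac{4N\log|\mathcal H|+\log(1/\delta)}{2n}} .
$$
For $g=(g_1,\dots,g_N)\in\mathcal H^N$, let $B_g(x,y)$ be the indicator that
$$
\frac1N\sum_{t=1}^N\big(g_t(x,y)-g_t(x,\ell)\big)\le\theta\quad\text{for some }\ell\ne y .
\tag{6}
$$

*Sampling.* Fix the training data and the output of the algorithm. Draw $g_1,\dots,g_N$ independently, choosing $h_c$ with probability $\alpha_c/\eta$. For a fixed example with its triplets, the summands in (6) lie in $[-2,2]$ and have mean $(F(x,y)-F(x,\ell))/\eta$.

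If $H(x)\ne y$, this mean is at most $0$ for $\ell=H(x)$. If $\theta_H(x,y)>\theta$, it exceeds $2\theta$ for all $K-1$ labels $\ell\neq y$, by Lemma 1. Hoeffding's inequality therefore gives, for every example,
$$
\mathbb I_{H(x)\ne y}-\rho\;\le\;\mathbb E_gB_g(x,y)\;\le\;\mathbb I_{\theta_H(x,y)\le\theta}+(K-1)\rho .
$$
Average the left inequality over $\mathcal D$ and the right one over $S$. Since $K\rho\le\sqrt u$, we obtain
$$
\mathbb P_{\mathcal D}[H(x)\ne y]-\mathbb P_S[\theta_H\le\theta]\le\sqrt u+\max_{g\in\mathcal H^N}\big(\mathbb E_{\mathcal D}B_g-\mathbb E_SB_g\big).
\tag{7}
$$

*Counting.* Now fix $g\in\mathcal H^N$ and let the training data be random. We claim that
$$
\mathbb P\big[\mathbb E_{\mathcal D}B_g-\mathbb E_SB_g>\varepsilon\big]\le|\mathcal H|^{3N}e^{-2n\varepsilon^2}=\delta\,|\mathcal H|^{-N}.
\tag{8}
$$
For a family fixed in advance, this is immediate from Hoeffding's inequality.

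For triplet classifiers we may assume $\varepsilon\le1$, since otherwise the event is empty. Condition on the at most $2N$ examples that $g$ uses as reference points. This determines $\mu=\mathbb E_{\mathcal D}B_g$. For every other index $i$, the value $B_g(x_i,y_i)$ depends only on that example and its own coin flips. These values are therefore independent Bernoulli variables of mean $\mu$.

Replace the values at the reference indices by further independent Bernoulli variables of mean $\mu$. This changes the average by at most $2N/n$. By Hoeffding's inequality, the probability in (8) is at most
$$
\exp\big(-2n\max\{\varepsilon-2N/n,\,0\}^2\big)\le e^{8N}e^{-2n\varepsilon^2}.
$$
Since $e^8<16^3\le|\mathcal H|^3$, this proves (8).

By a union bound, the maximum in (7) is at most $\varepsilon$ with probability at least $1-\delta$. Finally,
$$
\varepsilon^2=\frac{\log(1/\delta)}{2n}+2N\theta^2u\le\frac{\log(1/\delta)}{2n}+8u\log\frac{K^2}u+2u .
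\tag{9}
$$
As $2u\le8u\log16$, inequality (3) follows.

**Bound on the empirical margin.** Unrolling (1) gives
$$
w_{C+1,i,\ell}=\frac{e^{-s_{i\ell}F(x_i,\ell)}}{nK\prod_cZ_c}.
$$
These weights sum to one, so $\mathbb E_SL=K\prod_cZ_c$. The second claim of Lemma 1 and Markov's inequality give
$$
\mathbb P_S[\theta_H\le\theta]\le\frac{e^{\eta\theta}}2\,\mathbb E_SL=\frac K2\prod_{c=1}^CZ_ce^{\alpha_c\theta}.
$$
Substituting the value of $\alpha_c$ yields (4). ∎

## D Proof of Theorem 2

Call a reference pair *useful* if its comparison is revealed for the test example and for at least one training example. Distinct pairs involve disjoint sets of coin flips. Thus a pair chosen for the first time is useful with probability $q$, conditionally on the earlier choices and their coin flips. A pair that is not useful remains so when it is chosen again.

It follows that none of the $C$ choices is useful with probability at least $(1-q)^C$, with equality if the pairs are distinct. On this event the combination abstains. Under the additional assumption on the weights, it abstains only on this event. ∎

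## E Proof of Example 1

Since $q\le p\to0$, we have $\log\big((1-q)^C\big)\sim-Cq$. Moreover $Cp\sim n^{\beta+k-3}$ and $n\log(1-p)\sim-2n^{k-2}$. Hence
$$
Cq\sim
\begin{cases}
2n^{\beta+2k-5}&\text{if }k<2,\\
(1-e^{-2})\,n^{\beta-1}&\text{if }k=2,\\
n^{\beta+k-3}&\text{if }k>2.
\end{cases}
$$
In each case the exponent of $n$ is $\min\{\beta+2k-5,\ \beta+k-3\}$, which has the sign of $k-k_*$. At $k=k_*$, the three cases correspond to $\beta>1$, $\beta=1$ and $\beta<1$ respectively. This gives all the stated limits. ∎
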